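\documentclass[11pt,oneside]{amsart}

\usepackage{amssymb,hyperref}
\usepackage[scale=0.7]{geometry}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[The Price of Modular Constraints in $S$-Optimization]{The Price of Modular Constraints in $S$-Optimization: {\small Subexponential Helly numbers and algorithms.}}
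\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $S$-optimization the variables of a convex program are confined to a set $S\subseteq\R^d$, and the guarantees for sampling algorithms depend on the Helly number $h(S)$. The motivating examples of De Loera, La Haye, Oliveros and Rold\'an-Pensado are modular constraints, for which $S$ is $\Z^d$ with $k$ translated sublattices removed. Earlier bounds on $h(S)$ in terms of $d$ and $k$ are at least exponential in $k$.

We show that in fixed dimension the true price of $k$ modular constraints is $\exp(\Theta(\sqrt{k\ln k}))$, in two senses. First, this is the largest possible Helly number for every fixed $d\geq2$. Second, every convex program over $S$ reduces to this many ordinary convex integer programs, whatever the moduli. Under the Exponential Time Hypothesis the resulting running time is optimal up to the constant in the exponent, even for one variable, whereas counting the feasible points cannot be done in time subexponential in $k$. As a consequence, the worst-case sample size of the scenario method over $S$ grows like $\sqrt{k\ln k}$.
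\end{abstract}

\maketitle

\section{Introduction}

De Loera, La Haye, Oliveros and Rold\'an-Pensado \cite{source} proposed to study convex programs whose variables range over an arbitrary set $S\subseteq\R^d$. They extended the scenario method and Clarkson's algorithm to this setting. Both extensions are measured by the \emph{Helly number} $h(S)$, the least $h$ such that a finite family of convex sets has a common point in $S$ whenever every $h$ or fewer of its members do. To show what the framework can express, they modeled graph coloring and programs with modular constraints \cite[Examples 1.6 and 1.7]{source}. In both examples the integer variables range over a set
\begin{equation}\label{eq:S}
S=\Z^d\setminus\bigcup_{i=1}^k(\ba_i+L_i),
\end{equation}
where $\ba_i\in\Z^d$ and the $L_i$ are sublattices. For us a sublattice is any subgroup of $\Z^d$, of any rank, and its translates are called \emph{cosets}.

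The available tools pay at least a constant factor for each removed coset. It is shown in \cite[Theorem 1.4]{justhelly} that $h(S)\leq(R_k-1)2^d$, where $R_k>2^k$ is the $k$-color Ramsey number of the triangle; see \cite{DLRS} for a quantitative version. A single incongruence $\bu^T\bx\not\equiv b\pmod m$ can be written as $1\leq\bu^T\bx-b-mz\leq m-1$ with a new integer variable $z$. For $k$ constraints of that form, Doignon's theorem $h(\Z^n)=2^n$ \cite{doignon} therefore gives $h(S)\leq2^{d+k}$. For optimization over polyhedra, the concluding remarks of \cite{source} point to lattice point counting \cite{barvipom}, where inclusion--exclusion produces $2^k$ terms.

This suggests a question: when the number of variables is fixed, does a modular constraint cost as much as an additional integer variable? We show that it costs much less, and we determine how much. The answer has a geometric part and an algorithmic part. Throughout, $c_0$ and $C$ denote positive absolute constants, which may change from one statement to the next.

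\subsection*{The Helly number of a system of modular constraints}
Let $H(d,k)$ be the largest Helly number of a set obtained from $\Z^d$ by removing at most $k$ cosets.

\begin{theorem}\label{thm:helly}
For every fixed $d\geq2$ we have $H(d,k)=\exp(\Theta(\sqrt{k\ln k}))$. More precisely, for all $d\geq2$ and $k\geq2d$,
$$c_0\sqrt{dk\ln(k/d)}\;\leq\;\ln H(d,k)\;\leq\;Cd\sqrt{k\ln k}.$$
The lower bound is achieved by linear incongruences with prime moduli.
\end{theorem}

The upper bound is a consequence of a structural result. To state it we isolate the property of parity classes that lies behind Doignon's theorem.

\begin{definition}
A family $\cG$ of cosets in $\Z^d$ is a \emph{screening family} for $S\subseteq\Z^d$ if every $\bx\in S$ belongs to a member $\Gamma_{\bx}\in\cG$ with the following property: for each $\by\in\Gamma_{\bx}\setminus\{\bx\}$, the open segment between $\bx$ and $\by$ contains a point of $S$.
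\end{definition}

For example, the $2^d$ cosets of $2\Z^d$ form a screening family for $\Z^d$. The members of $\cG$ need not be contained in $S$.

\begin{theorem}\label{thm:screen}
Let $d\geq1$ and $k\geq2$. Every set of the form \eqref{eq:S} has a screening family with at most $\exp(Cd\sqrt{k\ln k})$ members. Given the $\ba_i$ and generators of the $L_i$, the family can be listed in time $\exp(Cd\sqrt{k\ln k})\,\ell^{O(1)}$, where $\ell$ is the input length.
\end{theorem}

One might expect such a bound to come from a formulation of $S$ with few integer variables, or from a decomposition of $S$ into few cosets. Neither exists in general.

\begin{example}\label{ex:primes}
Let $S=\Z\setminus\bigcup_{i=1}^kp_i\Z$ with distinct odd primes $p_i$. For each $\sigma\in\{\pm1\}^k$ choose an integer $x_\sigma$ with $x_\sigma\equiv\sigma_i\pmod{p_i}$ for all $i$. These $2^k$ points are in $S$, but no midpoint of two of them is. Suppose that $S$ is a linear image of $K\cap(\Z^n\times\R^m)$ with $K$ convex. Then preimages of the $x_\sigma$ have integer parts of pairwise different parities, so $n\geq k$. This is the midpoint argument of Lubin, Vielma and Zadik \cite{LVZ}. Moreover, a coset containing two of the $x_\sigma$ contains a multiple of some $p_i$, so $S$ is not a union of fewer than $2^k$ cosets.
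\end{example}

\subsection*{Optimization and sampling under modular constraints}
The algorithms of \cite{source} call an oracle for $S$-convex programs, and the construction of further oracles is left there as a direction for research. Theorem \ref{thm:screen} provides one for all sets \eqref{eq:S}, with arbitrary convex constraints. We always break ties lexicographically: the \emph{optimum} of a program with objective $c^T\bx$ is its least feasible point in the order $\prec$ that compares the vectors $(c^T\bx,x_1,x_2,\dots)$ lexicographically.

\begin{theorem}\label{thm:alg}
Let $S$ be as in \eqref{eq:S} with $k\geq2$, and let $K\subseteq\R^{d+n}$ be compact and convex, where $n\geq0$. The problem
\begin{align*}
\min\quad & c^T\bx\\
\text{subject to}\quad & \bx\in K,\\
& \bx\in S\times\R^n
\end{align*}
can be solved by finding the optima of at most $\exp(Cd\sqrt{k\ln k})$ ordinary convex mixed-integer programs, each with at most $d$ integer variables. If $d$ is fixed and $K$ is a polytope given by rational inequalities, the total time is $\exp(O(\sqrt{k\ln k}))\,\ell^{O(1)}$.
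\end{theorem}

To our knowledge this is new even for $d=1$. In that case it decides whether $k$ arithmetic progressions leave some integer uncovered, which is the NP-complete problem \textsc{Simultaneous Incongruences} \cite{SM}, \cite[Problem AN2]{GJ}. Crittenden and Vanden Eynden \cite{CVE} proved that it suffices to test the integers $1,\dots,2^k$, and no shorter initial interval suffices.

The next theorem shows that the exponent has the right order, and that no method which counts the feasible points can match it. It is conditional on the Exponential Time Hypothesis (ETH), which asserts that 3-SAT requires time exponential in the number of variables.

\begin{theorem}\label{thm:eth}
Assume ETH. Let the input consist of an interval $K$ and $k$ residue classes, and let $S$ be the set of integers lying in none of the classes.
\begin{enumerate}
\item No algorithm decides whether $K\cap S\neq\emptyset$ in time $\exp(o(\sqrt{k\ln k}))\,\ell^{O(1)}$.
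\item No algorithm computes $\abs{K\cap S}$ in time $\exp(o(k))\,\ell^{O(1)}$.
\end{enumerate}
\end{theorem}

Finally we return to chance constraints. Let $K\subseteq\R^d$ be compact and convex, let $f(\bx,w)$ be convex in $\bx$ and measurable in the random parameter $w$, and put $V(\bx)=\Pr[f(\bx,w)>0]$. For independent samples $w^1,\dots,w^N$, let $\bx_N$ be the optimum over $K\cap S$ subject to $f(\bx,w^j)\leq0$ for all $j$. The sample size in \cite[Theorem 1.3]{source} is linear in $h(S)$, so by Theorem \ref{thm:helly} it can be superpolynomial in $k$. In fact a sublinear number of samples is enough.

\begin{coro}\label{cor:sample}
Let $S$ be as in \eqref{eq:S} with $k\geq2$, and let $0<\epsilon,\delta<1$. If
$$N\geq\frac C\epsilon\left(2^d+d\sqrt{k\ln k}+\ln\frac1\delta\right),$$
then the probability that $\bx_N$ exists and $V(\bx_N)>\epsilon$ is at most $\delta$. Conversely, for $d,k\geq2$ and $\epsilon\leq1/4$ there is an instance in which this probability exceeds $1/2$ whenever $N\leq c_0\sqrt{k\ln k}/\epsilon$.
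\end{coro}

\section{A Sieve Bound and a Parabola Construction for the \texorpdfstring{$S$}{S}-Helly Number}

We first recall how Helly numbers of discrete sets are computed. Call a finite set $X\subseteq S$ \emph{hollow} in $S$ if every point of $X$ is a vertex of $\conv X$ and $S\cap\conv X=X$.

\begin{lemma}[{\cite{hoffman,averkov}; see \cite[Lemma 2.2]{justhelly}}]\label{lem:hoffman}
For nonempty $S\subseteq\Z^d$, the number $h(S)$ is the supremum of the sizes of the hollow sets in $S$.
\end{lemma}

In the proof of Theorem \ref{thm:screen} we fix $\bx\in S$ and charge each constraint to a prime which certifies that $\bx$ satisfies it. Only $O(\sqrt{k/\ln k})$ primes $p$ can receive more than $p/2$ constraints, and each of them will cost a factor $k^{O(d)}$. All the other primes are handled together by a sieve along the segment. We need one elementary lemma for each kind of prime.

\begin{definition}
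Let $p$ be a prime. A sublattice $M\subseteq\Z^d$ is \emph{$p$-local} if, for $\bu\in\Z^d$ and integers $m$ not divisible by $p$, the relation $m\bu\in M$ implies $\bu\in M$.
\end{definition}

The first lemma is a standard bound on what lattice theorists call breadth. Such bounds are used in \cite{ADHMS} to count types in abelian groups.

\begin{lemma}\label{lem:breadth}
The intersection of finitely many $p$-local sublattices of $\Z^d$ equals the intersection of at most $d$ of them.
\end{lemma}

\begin{proof}
Discard redundant sublattices and call the remaining ones $M_1,\dots,M_n$. For each $j$ there is a vector $\bu_j\in\Z^d$ that lies in all of them except $M_j$. If $n>d$, there is a relation $\sum_jm_j\bu_j=0$ with integers $m_j$ whose greatest common divisor is $1$. Choose $j$ with $p\nmid m_j$. Then $m_j\bu_j=-\sum_{i\neq j}m_i\bu_i\in M_j$, and hence $\bu_j\in M_j$. This is a contradiction.
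\end{proof}

The second lemma is Brun's pure sieve \cite[Chapter 2]{HR}, in the form that we need.

\begin{lemma}\label{lem:sieve}
Let $k,r$ be positive integers and let $\cP$ be a finite set of primes. For each $p\in\cP$ forbid $\omega_p\leq p/2$ residue classes modulo $p$, where $\sum_p\omega_p\leq k$ and $\sum_p\omega_p/p\leq r$. Then among any $J=(2k)^{6r}$ consecutive integers, some integer lies in no forbidden class.
\end{lemma}

\begin{proof}
For $I\subseteq\cP$, let $N_I$ count the given integers that are forbidden modulo every $p\in I$. By the Chinese remainder theorem, $N_I$ differs from $J\prod_{p\in I}(\omega_p/p)$ by at most $\prod_{p\in I}\omega_p$. Summed over all $I$ with $\abs I<6r$, these errors amount to at most $\sum_{j<6r}k^j/j!\leq3k^{6r}$. Let $\sigma_j$ be the $j$-th elementary symmetric function of the numbers $\omega_p/p$. By the Bonferroni inequality of odd order $6r-1$, the number of surviving integers is at least
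$$\sum_{\abs I<6r}(-1)^{\abs I}N_I\;\geq\;J\sum_{j<6r}(-1)^j\sigma_j-3k^{6r}.$$
Now apply the Bonferroni inequality of even order $6r$ to independent events of probabilities $\omega_p/p$. Since $1-u\geq4^{-u}$ for $0\leq u\leq1/2$, it gives
$$\sum_{j\leq6r}(-1)^j\sigma_j\geq\prod_{p\in\cP}\left(1-\frac{\omega_p}p\right)\geq4^{-r}.$$
Also $\sigma_{6r}\leq r^{6r}/(6r)!\leq(e/6)^{6r}\leq100^{-r}$. The number of survivors is therefore at least
$$J(4^{-r}-100^{-r})-3k^{6r}\geq k^{6r}(16^r/2-3)>0.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screen}]
\emph{The family.} Let $\pi$ be the prime counting function, and put
$$\lambda=\sqrt{k\ln k},\qquad r=\lceil\pi(\lambda)+2k/\lambda\rceil.$$
Chebyshev's estimate gives $r=O(\sqrt{k/\ln k})$. Choose a prime $q$ with $2k<q<4k$, and let $Q=q^{9r}$. For each prime $p<2k$ let $E_p$ be the least integer with $p^{E_p-1}>k$. Then $E_p\leq2k$ and $p^{E_p}\leq kp^2\leq(2k)^3$.

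For an integer $s\geq0$ define
$$L_i(p,s)=\{\bu\in\Z^d:\ mp^s\bu\in L_i\text{ for some integer $m$ not divisible by }p\}.$$
This is a $p$-local sublattice containing $L_i$. It consists of the vectors whose order in $\Z^d/L_i$ is finite and not divisible by $p^{s+1}$. Put
$$\cC_p=\{\ba_i+L_i(p,s):\ 1\leq i\leq k,\ 0\leq s<E_p\},\qquad\cC=\bigcup_{p<2k}\cC_p,$$
so that $\abs\cC\leq4k^3$. Let $\cG$ consist of all nonempty intersections of one coset of $Q\Z^d$ with at most $dr$ members of $\cC$. Each such intersection is a coset, and
\begin{equation}\label{eq:count}
\abs\cG\leq Q^d(4k^3+1)^{dr}\leq(4k)^{12dr}\leq\exp(Cd\sqrt{k\ln k}).
\end{equation}

\emph{The coset of a point.} Fix $\bx\in S$ and let $\bu_i=\bx-\ba_i$, so that $\bu_i\notin L_i$. If $\bu_i$ has finite order in $\Z^d/L_i$, choose a prime $p_i$ dividing this order, and let $s_i\geq1$ be its exponent in the order. If the order is infinite, put $p_i=2$ and $s_i=\infty$.

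Let $\omega_p$ be the number of indices $i$ with $p_i=p$. Among the primes with $\omega_p>0$, call $p$ \emph{heavy} if $\omega_p>p/2$, and \emph{light} otherwise. Every heavy prime is less than $2k$. Treating the primes $p\leq\lambda$ and $p>\lambda$ separately, and using $\sum_p\omega_p=k$, we obtain
\begin{equation}\label{eq:heavy}
\#\{p\text{ heavy}\}\leq\pi(\lambda)+\frac{2k}\lambda\leq r,\qquad
\sum_{p\text{ light}}\frac{\omega_p}p\leq\frac{\pi(\lambda)}2+\frac k\lambda\leq r.
\end{equation}
Define $\Gamma_{\bx}$ as the intersection of $\bx+Q\Z^d$ with all cosets that contain $\bx$ and belong to $\cC_p$ for some heavy $p$. For a given $p$, these cosets are translates by $\bx$ of $p$-local sublattices. By Lemma \ref{lem:breadth}, at most $d$ of them are needed. Hence $\Gamma_{\bx}\in\cG$.

\emph{The constraints along a segment.} Let $\by\in\Gamma_{\bx}\setminus\{\bx\}$ and $\bv=(\by-\bx)/Q\in\Z^d$. Put
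$$T_i=\{t\in\Z:\ \bu_i+t\bv\in L_i\}.$$
It suffices to find an integer $t$ with $0<t<Q$ that lies in no $T_i$, for then $\bx+t\bv$ is a point of $S$ on the open segment. We use two observations.
\begin{enumerate}
\item[(a)] For every integer $s$ with $1\leq s\leq s_i$, the set $T_i$ is contained in one residue class modulo $p_i^s$.
\item[(b)] If $p=p_i$ is heavy and $s_i<E_p$, then $T_i$ contains no multiple of $p$.
\end{enumerate}
For (a), let $t,t'\in T_i$. Then $(t-t')\bu_i=t(\bu_i+t'\bv)-t'(\bu_i+t\bv)\in L_i$. So $t-t'$ is a multiple of the order of $\bu_i$ if that order is finite, and $t=t'$ if it is infinite.

For (b), the coset $\ba_i+L_i(p,s_i)$ belongs to $\cC_p$ and contains $\bx$, so it also contains $\by$. Thus $Q\bv\in L_i(p,s_i)$, and since $p\nmid Q$ we get $\bv\in L_i(p,s_i)$. If $p\mid t$, it follows that $t\bv\in L_i(p,s_i-1)$. On the other hand, $\bu_i\notin L_i(p,s_i-1)$. Therefore $\bu_i+t\bv$ lies outside $L_i(p,s_i-1)$, and so outside $L_i$.

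\emph{The choice of $t$.} Let $p$ be heavy. There are $p^{E_p-1}>k$ residue classes modulo $p^{E_p}$ that consist of multiples of $p$. A set $T_i$ with $p_i=p$ meets at most one of them: use (a) if $s_i\geq E_p$, and (b) otherwise. So one of these classes avoids every $T_i$ with $p_i=p$.

Let $M=\prod_{p\text{ heavy}}p^{E_p}\leq(2k)^{3r}$. By the Chinese remainder theorem there is $t_0\in\{1,\dots,M\}$ such that $t_0+M\Z$ avoids every $T_i$ with $p_i$ heavy. If $p_i$ is light, then $p_i\nmid M$. By (a) with $s=1$, the integers $j$ with $t_0+Mj\in T_i$ then lie in a single class modulo $p_i$. Lemma \ref{lem:sieve} and \eqref{eq:heavy} provide an integer $j$ with $0\leq j<(2k)^{6r}$ that avoids all these classes. The integer $t=t_0+Mj$ lies in no $T_i$, and $1\leq t\leq(2k)^{9r}<Q$.

\emph{Running time.} The Smith normal form gives a basis $\mathbf b_1,\dots,\mathbf b_d$ of $\Z^d$ and positive integers $n_1,\dots,n_\rho$ such that $L_i$ is generated by $n_1\mathbf b_1,\dots,n_\rho\mathbf b_\rho$. If $\nu_j$ is the exponent of $p$ in $n_j$, then $L_i(p,s)$ is generated by the vectors $p^{\max(\nu_j-s,0)}\mathbf b_j$ with $j\leq\rho$. Only primes below $2k$ occur, so no factoring is needed. Each intersection counted in \eqref{eq:count} is found by solving one system of linear Diophantine equations. Each of these operations takes polynomial time \cite{KB}.
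\end{proof}

For the lower bound we force the congruence $y\equiv x^2$ modulo many small primes. The next lemma does this with only $7p$ linear incongruences for the prime $p$, at the cost of keeping only part of the parabola.

\begin{lemma}\label{lem:parabola}
For every sufficiently large prime $p$ there is a set $A_p\subseteq\Fp$ with $\abs{A_p}\geq p^{2/3}/2$ such that
$$U_p=\bigl\{(x,y)\in\Fp^2:\ y-jx\in\{a^2-ja:a\in A_p\}\text{ for }j=1,\dots,7\bigr\}$$
is contained in the parabola $y=x^2$.
\end{lemma}

\begin{proof}
Let $p>7$, and put each element of $\Fp$ in $A_p$ independently with probability $p^{-1/3}$. Fix $(x,y)$ with $y\neq x^2$. The sets $B_j=\{a\in\Fp:a^2-ja=y-jx\}$, for $j=1,\dots,7$, have at most two elements each. They are pairwise disjoint, since a common element $a$ of two of them would satisfy $a=x$, and then $y=x^2$.

The point $(x,y)$ lies in $U_p$ exactly when $A_p$ meets all seven sets $B_j$. This has probability at most $(2p^{-1/3})^7$. So the probability that $U_p$ has a point off the parabola is at most $128p^{-1/3}$. By Chebyshev's inequality, the probability that $\abs{A_p}<p^{2/3}/2$ is at most $4p^{-2/3}$. For large $p$ the sum of these two bounds is less than $1$.
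\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:helly}]
Let $X$ be hollow in $S$, and let $\cG$ be the family of Theorem \ref{thm:screen}. The open segment between two points of $X$ contains no point of $S$. Hence the map $\bx\mapsto\Gamma_{\bx}$ is injective on $X$, and the upper bound follows from Lemma \ref{lem:hoffman}.

For the lower bound, suppose first that $d=2$ and $k$ is large. Put $z=\frac14\sqrt{k\ln k}$. Let $\cP$ be the set of primes $p\leq z$ that are large enough for Lemma \ref{lem:parabola}, and let $P$ be their product. By the prime number theorem, $\ln P=(1+o(1))z$. Define
$$S=\{(x,y)\in\Z^2:\ (x,y)\bmod p\text{ belongs to }U_p\text{ for all }p\in\cP\}.$$
This set is described by incongruences $y-jx\not\equiv b\pmod p$. Their number is at most $7z\pi(z)=(\frac78+o(1))k\leq k$. Every point of $S$ satisfies $y\equiv x^2\pmod P$.

Let $A$ be the set of integers whose residue modulo $p$ lies in $A_p$ for all $p\in\cP$. Then $(a,a^2)\in S$ for each $a\in A$. The set $A$ is periodic, with density at least $2^{-\pi(z)}P^{-1/3}$. By averaging, some set $I$ of $\lfloor\sqrt P\rfloor$ consecutive integers satisfies
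$$\abs{A\cap I}\geq\lfloor\sqrt P\rfloor\,2^{-\pi(z)}P^{-1/3}=\exp\bigl((\tfrac16+o(1))z\bigr).$$
Let $X=S\cap\{(a,a^2):a\in I\}$. Its points are in strictly convex position. If $(x,y)$ is a convex combination of them, then $y-x^2$ is the variance of a random variable with values in $I$, so $0\leq y-x^2\leq P/4$. If moreover $(x,y)\in S$, then $P$ divides $y-x^2$, which forces $y=x^2$ and $(x,y)\in X$. Thus $X$ is hollow in $S$, and
$$\ln\abs X\geq\left(\tfrac1{24}+o(1)\right)\sqrt{k\ln k}.$$
For bounded $k$ we use instead the vertices of the unit square in $S=\Z^2$. So there is an absolute constant $c_1>0$ such that, for every $k\geq2$, at most $k$ incongruences in the plane yield a hollow set $X$ with
\begin{equation}\label{eq:planar}
\abs X\geq\max\bigl\{4,\ \exp(c_1\sqrt{k\ln k})\bigr\}.
\end{equation}

For general $d$, note that a product of hollow sets is hollow in the product of their ambient sets. Take $\lfloor d/2\rfloor$ copies of the planar example for $\lfloor k/d\rfloor\geq2$ incongruences, and an additional factor $\Z$ if $d$ is odd. We have $\lfloor d/2\rfloor\geq d/3$, and $\lfloor u\rfloor\geq\max(u/2,\sqrt u)$ for $u\geq2$. It follows that $\ln H(d,k)\geq\frac{c_1}6\sqrt{dk\ln(k/d)}$.
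\end{proof}

For fixed $d\geq3$ the order of growth is the same if only untranslated sublattices may be removed. Indeed, replace each constraint of the planar example by $y-jx-bx_0\not\equiv0\pmod p$, and place $X$ in the plane $x_0=1$.

We end the section by comparing with other work on periodic sets. Garber \cite{garber} showed that a union of $n$ translates of a lattice has Helly number at most $n2^d$, and at most $n+6$ in the plane. Arun and Dillon \cite{arundillon} studied product sets defined by congruences. Those results are stated in terms of the residue classes that are kept, while ours counts the classes that are removed and does not depend on the moduli. Example \ref{ex:primes} shows that the first number can be exponentially larger than the second.

\section{A Subexponential Algorithm for \texorpdfstring{$S$}{S}-convex Optimization with Modular Constraints}

The Helly bound used the screening property only when both endpoints of the segment lie in $S$. For optimization it matters that the second endpoint may lie outside $S$.

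\begin{lemma}\label{lem:opt}
Let $\cG$ be a screening family for $S$ and let $K\subseteq\R^d\times\R^n$ be convex. If $(\bx,\bz)$ is the optimum over $K\cap(S\times\R^n)$, then it is also the optimum over $K\cap(\Gamma_{\bx}\times\R^n)$.
\end{lemma}

\begin{proof}
The point $(\bx,\bz)$ belongs to $K\cap(\Gamma_{\bx}\times\R^n)$. Suppose that this set contains a point $(\by,\bz')\prec(\bx,\bz)$. Then $\by\notin S$, so $\by\neq\bx$. Hence $(1-\tau)\bx+\tau\by\in S$ for some $0<\tau<1$. The point $(1-\tau)(\bx,\bz)+\tau(\by,\bz')$ lies in $K\cap(S\times\R^n)$ and precedes $(\bx,\bz)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
List the family $\cG$ of Theorem \ref{thm:screen}. For each $\Gamma\in\cG$ find the optimum over $K\cap(\Gamma\times\R^n)$, if this set is nonempty. Once a basis is chosen for the lattice underlying $\Gamma$, this is a convex mixed-integer program with at most $d$ integer variables. Discard the optima that are not in $S\times\R^n$ and return the best remaining one. If none remains, report infeasibility.

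Every point that is kept is feasible. If the problem is feasible, it has an optimum by compactness, and by Lemma \ref{lem:opt} this optimum is among the points kept. So the algorithm is correct. For a rational polytope and fixed $d$, each lexicographic optimum is found by solving $d+n+1$ successive mixed-integer linear programs, which takes polynomial time by Lenstra's algorithm \cite{lenstra}.
\end{proof}

The subproblems have no modular constraints, so Clarkson's algorithm \cite{clarkson} applies to each of them as in \cite[Theorem 1.8]{source}. For a pure integer problem with $m$ convex constraints in fixed dimension, this gives an expected $\exp(O(\sqrt{k\ln k}))\,m$ calls to an ordinary integer oracle, on subsystems whose size does not depend on $k$.

For the lower bounds we use two consequences of ETH due to Impagliazzo, Paturi and Zane \cite{IPZ}. First, 3-SAT with at most $n$ variables and at most $n$ clauses cannot be solved in time $2^{o(n)}$. Second, the independence number of a graph with $k$ vertices cannot be computed in time $2^{o(k)}$. Our first reduction refines the Chinese remainder encoding of Stockmeyer and Meyer \cite{SM} by storing several variables at each prime.

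\begin{proof}[Proof of Theorem \ref{thm:eth}]
(1) Take a 3-SAT formula with at most $n$ variables and at most $n$ clauses, where $n$ is large. Adding dummy variables if necessary, split the variables into $m=\lceil n/b\rceil$ blocks of size $b=\lfloor\frac14\log_2n\rfloor$. Then $m\sim(4\ln2)\,n/\ln n$, while $(n,5n]$ contains $(4+o(1))\,n/\ln n$ primes. So we can assign to the blocks distinct primes $q_1,\dots,q_m$ from this interval.

Identify the assignments of block $j$ with the residues $0,\dots,2^b-1$ modulo $q_j$, and forbid all other residues. This uses at most $5nm$ classes in total. A clause involves at most three blocks, which have at most $2^{3b}\leq n^{3/4}$ joint assignments. For each joint assignment that falsifies the clause, forbid the corresponding class modulo the product of the primes of these blocks.

The interval $K=[1,q_1\cdots q_m]$ meets $S$ exactly when the formula is satisfiable. The instance is built in polynomial time, and
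$$k\leq5nm+n^{7/4}=O(n^2/\ln n).$$
Hence $\sqrt{k\ln k}=O(n)$, and an algorithm as in (1) would solve 3-SAT in time $2^{o(n)}$.

(2) Let $G$ be a graph with vertices $1,\dots,k$, and let $g=2k+1$. Create one label for each edge and attach it to both endpoints. Then attach private labels to the vertices until each vertex has exactly $g$ labels. Number the labels $1,\dots,n$, so that $g\leq n\leq kg$. Put
$$W=n!+1,\qquad R=W^{n+1}+1,\qquad q_j=j\,n!\,R-W\quad(1\leq j\leq n).$$
These integers have length polynomial in $k$, and they satisfy $W>2^k$ and $q_j>k$. The $q_j$ are pairwise coprime. Indeed, a prime dividing two of them divides $n!\,R$, and hence also $W$, whereas $W$ is coprime to $n!\,R$.

For each vertex $v$ let $m_v$ be the product of the $q_j$ over the labels of $v$, and forbid the class $v+m_v\Z$. Let $M=q_1\cdots q_n$ and $K=[1,M]$. The classes of adjacent vertices are disjoint, since they differ modulo the number $q_j$ of their common edge. The moduli of the vertices in an independent set are pairwise coprime. We now use inclusion--exclusion, together with the facts that $q_j\equiv-W\pmod R$ and that $g$ is odd:
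$$\abs{K\cap S}=\sum_{I\text{ independent}}(-1)^{\abs I}\frac M{\prod_{v\in I}m_v}\;\equiv\;(-1)^n\sum_{I\text{ independent}}W^{\,n-g\abs I}\pmod R.$$
The last sum is at most $2^kW^n<R$, so it can be recovered from $\abs{K\cap S}$. Since $W>2^k$, its digits in base $W$ give the number of independent sets of each size. An algorithm as in (2) would therefore compute the independence number of $G$ in time $2^{o(k)}$.
\end{proof}

For the sample size we combine Lemma \ref{lem:opt} with two known arguments: a union bound over subproblems, as in Mohajerin Esfahani, Sutter and Lygeros \cite{ESL}, and the block argument for stable compression schemes of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}.

\begin{proof}[Proof of Corollary \ref{cor:sample}]
The family $\cG$ of Theorem \ref{thm:screen} does not depend on the sample. For $\Gamma\in\cG$, let $\bx_N^\Gamma$ be the optimum of the sampled problem with $\Gamma$ in place of $S$. By Lemma \ref{lem:opt}, if $\bx_N$ exists then it equals one of the $\bx_N^\Gamma$.

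Fix $\Gamma$ and put $D=2^d-1$. Suppose that $\bx_N^\Gamma$ exists. The convex set $\{\bx\in K:\bx\prec\bx_N^\Gamma\}$ and the $N$ sampled constraint sets have no common point in $\Gamma$. By Doignon's theorem, the same holds for a subfamily of at most $2^d$ of these sets. The subfamily includes the first set, because all the others contain $\bx_N^\Gamma$. So at most $D$ samples already determine $\bx_N^\Gamma$.

Fix in advance $2D$ disjoint blocks of $\lfloor N/(2D)\rfloor$ indices. Some $D$ of the blocks contain none of the determining samples, and deleting these blocks does not change the optimum. For any fixed choice of $D$ blocks, the optimum computed without them is independent of the samples in them. The probability that it has $V>\epsilon$ and yet satisfies all those samples is at most $e^{-\epsilon(N/2-D)}$. Summing over $\Gamma$ and over the choices of blocks,
$$\Pr[\bx_N\text{ exists and }V(\bx_N)>\epsilon]\leq\abs\cG\,4^De^{-\epsilon(N/2-D)}.$$
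This is at most $\delta$ for the stated $N$.

For the converse, take the planar example of \eqref{eq:planar}, multiply $S$ by $\Z^{d-2}$, and regard the hollow set $X$ as a subset of $\R^d$. Let $h=\abs X$ and $K=\conv X$. Let $w$ be a random subset of $X$ that always contains the $\prec$-last point of $X$, and contains each other point independently with probability $1-2\epsilon$. Let $f(\bx,w)$ be the distance from $\bx$ to $\conv w$. Each of the other $h-1$ points has $V=2\epsilon$. These points satisfy all $N$ samples independently of one another, each with probability $(1-2\epsilon)^N\geq e^{-4\epsilon N}$. If $N\leq\ln(h-1)/(4\epsilon)$, then with probability at least $1-1/e>1/2$ one of them does so, and in that case $V(\bx_N)=2\epsilon$. The claim follows from \eqref{eq:planar}.
\end{proof}

\section{Concluding Remarks}

In fixed dimension $d\geq2$, the worst-case Helly number for $k$ modular constraints is that of $\Theta(\sqrt{k\ln k})$ additional integer variables, although a convex mixed-integer formulation may need $k$ of them. The superpolynomial growth comes from the interaction of many different primes. Suppose that the $L_i$ have finite index and that only $\rho\geq1$ primes divide these indices. Then both left-hand sides in \eqref{eq:heavy} are at most $\rho$, so the proof of Theorem \ref{thm:screen} works with $r=\rho$. It gives a screening family, and thus a Helly bound, of size $(4k)^{12d\rho}$.

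We have not determined the dependence on the dimension. For $k\geq d^2$ the two bounds of Theorem \ref{thm:helly} differ by a factor of order $\sqrt d$, and we do not know which is closer to the truth. We also do not know whether $\ln H(2,k)/\sqrt{k\ln k}$ tends to a limit. The constants above have not been optimized, and the algorithm improves on inclusion--exclusion only for large $k$.

\end{document}
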